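# THE COST OF PROVING MINIMAXITY BY UNBIASED ESTIMATION OF THE RISK

Claude

*Autonomous unpublished manuscript*

## A Sharp Logarithmic Factor for a Normal Mean of Fixed Dimension

## 1. Introduction

This paper determines how much can be lost by using only those minimax estimates of a normal mean whose unbiased estimate of risk never exceeds the minimax risk. The dimension $p\ge3$ is fixed, $X$ is normal with mean $\xi\in\mathbb R^p$ and identity covariance matrix, and $\phi$ is the standard normal density on $\mathbb R^p$. The *saving* of the estimate $X+g(X)$ is
$$\Delta_g(\xi)=p-E^\xi|X+g(X)-\xi|^2 .$$
We compare three classes $\mathcal S\subset\mathcal C\subset\mathcal M$.

- $\mathcal M$ consists of all minimax estimates, those with $\Delta_g\ge0$.
- $\mathcal C$ consists of the *certified* estimates, those with $\Delta_g=\mu*\phi$ for a nonnegative measure $\mu$. It contains every estimate whose risk has an unbiased estimate that is everywhere at most $p$.
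- $\mathcal S$ is the class of Stein (1974, Section 2, Corollary 1). Here $g=\nabla\log f$, where $f$ is positive and twice continuously differentiable, $\sqrt f$ is superharmonic, and $|\nabla\log f|^2$ and $\sum_i|\nabla_i^2f|/f$ have finite expectations.

For a prior probability measure $\Pi$, let $\Gamma_{\mathcal M}(\Pi)$, $\Gamma_{\mathcal C}(\Pi)$ and $\Gamma_{\mathcal S}(\Pi)$ be the suprema of $\int\Delta_g\,d\Pi$ over these classes. We prove that, as $t\downarrow0$,
$$\sup\{\Gamma_{\mathcal M}(\Pi):\Gamma_{\mathcal C}(\Pi)\le t\}\ \sim\ c_p\,t\Big(\log\frac1t\Big)^{p/2},\qquad c_p=\frac1{8^{p/2}\,\Gamma(1+p/2)},\tag{1.1}$$
and that the same holds with $\mathcal S$ in place of $\mathcal C$.

Both halves of (1.1) have pointwise forms. Every minimax estimate is matched at all $\xi$ simultaneously, up to the logarithmic factor, by one member of $\mathcal S$. On the other hand, there is an admissible minimax estimate such that no certified estimate retains a fixed positive fraction of its saving at all $\xi$.

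The gap can be seen at the integer points. The estimate of James and Stein (1961) saves about $(p-2)^2/|\xi|^2$ for large $|\xi|$. No certified estimate improves on this by a factor of $(1+6\cdot10^{-9})^p$ at all distant points of $\mathbb Z^p$. A minimax estimate can improve on it at all of them by a factor of order $(\log|\xi|)^{p/2}$, and we find the best constant. These results concern small savings, and the examples are not proposed for practical use.

Stein's method underlies many constructions of minimax estimates, among them those of Efron and Morris (1976), Fourdrinier, Strawderman and Wells (1998), and Bhagwat, Strawderman and George (2026). Domination in terms of the unbiased risk estimate was studied by Moore and Brook (1978), Brown (1988), and Maruyama and Strawderman (2017). It is known to be more restrictive than domination in risk. The standard illustration is the positive-part James–Stein estimate, improved in risk by Shao and Strawderman (1994). We know of no earlier determination of the factor by which the savings in $\mathcal M$ can exceed those in $\mathcal C$.

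Section 2 relates savings to Hardy inequalities. The ideas there belong to the line of Brown (1971), Bickel (1981), and DasGupta and Strawderman (1997). Section 3 obtains the upper bound from an extremal theorem of Siegel (1935), and Section 4 builds the examples from Fejér kernels. Section 5 shows that the constants agree. Section 6 treats spherically symmetric estimates and priors, for which the exponent becomes $1/2$ and the constant $(2\pi)^{-1/2}$.

## 2. Savings and Hardy Inequalities

Lemma 2.1 shows that savings satisfy a Hardy inequality. Lemma 2.2 passes from such an inequality back to an estimate in $\mathcal S$.

We write $\phi_s$ for the $N(0,sI)$ density on $\mathbb R^p$ and $\nabla^2$ for the Laplacian. The letters $C$ and $c$ denote positive constants that may change from line to line.

Let $g\in\mathcal M$, and put $\Delta=\Delta_g$ and $Q=|g|^2*\phi$. Then $0\le\Delta\le p$, and $Q\le4p$ by the triangle inequality. Thus the integrals of $|g|^2$ over unit balls are bounded. Expanding the loss gives
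$$\Delta=-|g|^2*\phi-2\sum_i g_i*\nabla_i\phi=(-|g|^2-2\nabla\cdot g)*\phi,\tag{2.1}$$
where the divergence is a tempered distribution. This is Stein's formula, and it also holds for every bounded $g$. The functions $\Delta$ and $Q$ are smooth, and each of their derivatives is bounded.

A member of $\mathcal S$ that we use repeatedly is $g_0(x)=-(p-2)x/(1+|x|^2)$, for which
$$-|g_0|^2-2\nabla\cdot g_0=W(x):=\frac{(p-2)^2|x|^2+2p(p-2)}{(1+|x|^2)^2}.\tag{2.2}$$
The function $(1+|x|^2)W(x)$ lies between $(p-2)^2$ and $2p^2$, and tends to $(p-2)^2$ at infinity.

**Definition 2.1:** A nonnegative measure $\mu$ on $\mathbb R^p$ is a *Hardy measure* if
$$\int u^2\,d\mu\le4\int|\nabla u|^2\,dx\qquad\text{for all }u\in C_c^\infty .\tag{2.3}$$
A *Hardy function* is the density of a Hardy measure.

The property is preserved by convex combination and by convolution with a probability measure. By truncation, mollification and Fatou's lemma, (2.3) extends to Lipschitz $u$ with $u,\nabla u\in L^2$.

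**Lemma 2.1:** *If $g\in\mathcal M$, then $\Delta$ and $(\Delta+Q)/4$ are Hardy functions. If also $\Delta=\mu*\phi$ with $\mu\ge0$, then $\mu$ is a Hardy measure. In particular, $W$ is a Hardy function.*

**Proof:** For a locally square integrable vector field $b$ and any $\theta>0$,
$$\langle-2\nabla\cdot b,\,u^2\rangle=4\int u\,b\cdot\nabla u\le\theta\int|b|^2u^2+\frac4\theta\int|\nabla u|^2 .\tag{2.4}$$
Take $b=g*\phi$, so that $-2\nabla\cdot b=\Delta+Q$ and $|b|^2\le Q\le\Delta+Q$. The choices $\theta=1$ and $\theta=1/2$ give the first assertion.

If $\Delta=\mu*\phi$, then $\mu$ is tempered because $\Delta\le p$. Convolution with $\phi$ is one-to-one on tempered distributions, so (2.1) gives $\mu+|g|^2=-2\nabla\cdot g$. Now apply (2.4) with $b=g$ and $\theta=1$. ∎

**Lemma 2.2:** *Let $V$ be a smooth Hardy function with $V$ and $\nabla V$ bounded. Some estimate in $\mathcal S$ has saving $V*\phi$. If $V$ is radial, the estimate can be taken spherically symmetric.*

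**Proof:** The Allegretto–Piepenbrink theorem (Simon 1982, Theorem C.8.1) states that, for bounded $V$, the inequality $\int Vu^2\le4\int|\nabla u|^2$ on $C_c^\infty$ implies that $4\nabla^2U+VU=0$ has a positive solution on $\mathbb R^p$. The solution is smooth because $V$ is. If $V$ is radial, we average $U$ over the orthogonal group.

Harnack's inequality and the interior Schauder estimates, applied on balls of fixed radius, bound the first and second derivatives of $U$ by a constant multiple of $U$. Hence $f=U^2$ satisfies all the conditions defining $\mathcal S$. For $h=\nabla\log f$ we have $-|h|^2-2\nabla\cdot h=-4\nabla^2U/U=V$, and (2.1) completes the proof. ∎

## 3. Comparison with Superharmonic Estimates

By Section 2, a smoothed version of any minimax saving is attained in $\mathcal S$. It remains to bound the peaks that smoothing removes. We show that a saving is close to a function with bounded frequencies, and then use its nonnegativity.

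The *spectrum* of $F$ is the support of $\hat F(\omega)=\int e^{-i\omega\cdot y}F(y)\,dy$. With $B^d$ the unit ball of $\mathbb R^d$, put
$$\tau_d=(4\pi)^{-d}\operatorname{vol}(B^d),\qquad c_d=(2\pi)^{d/2}\tau_d .$$
This agrees with (1.1), and $c_1=(2\pi)^{-1/2}$.

**Lemma 3.1:** *If $F$ is a nonnegative Schwartz function on $\mathbb R^d$ with spectrum in $\{|\omega|\le T\}$, then $F(0)\le\tau_dT^d\int F$.*

This is the solution of Turán's problem for the ball, applied to the positive definite function $\hat F$. See Siegel (1935), Gorbachev (2001), or Kolountzakis and Révész (2003, Section 3).

Let $N=p+1$, and let $\rho$ be the probability density on $\mathbb R^p$ proportional to $(1+|x|)^{-N}$. Then
$$\rho(x+y)\le(1+|y|)^N\rho(x),\qquad\text{and hence}\qquad\rho\le C_s\,\rho*\phi_s .\tag{3.1}$$
For $g\in\mathcal M$ write $q=Q*\rho$.

A *window* is a nonnegative Schwartz function with compact spectrum. Every normal density is a limit of windows in the Schwartz topology: multiply the Fourier transform of its square root by an expanding smooth even cutoff, invert, and square.

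**Lemma 3.2:** *Let $w$ be a window on $\mathbb R^d$, where $1\le d\le p$, and let $\eta>0$. There are $T_0$ and $C$, depending only on $p,w,\eta$, such that*
$$w(0)\Delta(\xi)\le(1+\eta)\tau_dT^d\Big[\int\Delta(\xi+Jy)w(y)\,dy+Ce^{-T^2/2}\sqrt{q(\xi)}\Big]\tag{3.2}$$
*for all $g\in\mathcal M$, $\xi\in\mathbb R^p$, $T\ge T_0$ and linear isometries $J:\mathbb R^d\to\mathbb R^p$.*

**Proof:** Choose a smooth radial $\chi$ equal to $1$ for $|\omega|\le T+1$ and to $0$ for $|\omega|\ge T+2$, with each derivative bounded independently of $T$. Define $k$ by $\hat k=(1-\chi)\hat\phi$. The derivatives of order at most $N$ of $\hat k$ and of $\omega_i\hat k$ are bounded by
$$C|\omega|^{N+1}e^{-|\omega|^2/2}\,1\{|\omega|\ge T+1\},$$
whose integral is at most $Ce^{-T^2/2}$. Fourier inversion gives
$$|k|+|\nabla k|\le Ce^{-T^2/2}\rho .$$

Let $H=-|g|^2*k-2\sum_ig_i*\nabla_ik$. By (2.1), the function $\Delta-H$ has spectrum in $\{|\omega|\le T+2\}$. It is bounded, as is each of its derivatives. By (3.1) and the Cauchy–Schwarz inequality,
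$$|g|^2*\rho\le Cq,\qquad|g|*\rho\le C\sqrt q .$$
Since $q\le4p$, it follows that $|H|\le Ce^{-T^2/2}\sqrt q$. Also $q(\xi+Jy)\le(1+|y|)^Nq(\xi)$. Therefore
$$|H(\xi+Jy)|\le\beta P(y),\qquad\beta=Ce^{-T^2/2}\sqrt{q(\xi)},\qquad P(y)=(1+|y|^2)^N .$$

Now consider the Schwartz function
$$F(y)=\big[(\Delta-H)(\xi+Jy)+\beta P(y)\big]\,w(y).$$
It satisfies
$$0\le\Delta(\xi+Jy)\,w(y)\le F(y)\le\big[\Delta(\xi+Jy)+2\beta P(y)\big]\,w(y).$$
Restriction to an affine subspace does not increase the radius of the spectrum, by the Paley–Wiener theorem. Neither does multiplication by a polynomial. Thus $F$ has spectrum in $\{|\omega|\le T+2+r\}$, where $r$ is the radius of the spectrum of $w$. Apply Lemma 3.1, and choose $T_0$ so that $(T+2+r)^d\le(1+\eta)T^d$ for $T\ge T_0$. ∎

Write
$$\psi_{K,d}(t)=t\Big(\log\frac Kt\Big)^{d/2},\qquad\psi_{K,d}(0)=0 .$$
We always take $K\ge2p^2e^p$, which makes $\psi_{K,d}$ increasing and concave on $[0,2p^2]$.

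**Lemma 3.3:** *For $s,\epsilon>0$ there is $K=K(p,s,\epsilon)$ with the following property. For each $g\in\mathcal M$ there is a smooth Hardy function $V$, with $0<V\le2p^2$ and $\nabla V$ bounded, such that*
$$\Delta_g\le(1+\epsilon)\,s^{p/2}c_p\,\psi_{K,p}(V*\phi_s)\quad\text{everywhere.}\tag{3.3}$$

**Proof:** For small $\eta>0$, let
$$V=(1-2\eta)\Delta+\frac\eta4(\Delta+Q)*\rho+\eta W .\tag{3.4}$$
This is a Hardy function by Lemma 2.1, and it has the stated bounds. Put $D=V*\phi_s$. By (3.1) and (2.2), there is $a=a(p,s,\eta)>0$ such that
$$D\ge(1-2\eta)\,\Delta*\phi_s+a\,(\Delta*\rho+q+W).\tag{3.5}$$
Choose a window on $\mathbb R^p$ with $w\le\phi_s+a\rho$ and $w(0)\ge(1-\eta)\phi_s(0)$. Then
$$\int\Delta(\xi+y)w(y)\,dy\le\frac{D(\xi)}{1-2\eta}.$$

We apply Lemma 3.2 with $T^2=\log(K/D(\xi))$. If $K$ is large, depending only on $p,s,\eta$, then $T\ge T_0$ and
$$Ce^{-T^2/2}\sqrt{q(\xi)}\le\frac{C\,D(\xi)}{\sqrt{aK}}\le\eta D(\xi).\tag{3.6}$$
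Hence
$$\Delta(\xi)\le\frac{1+\eta}{1-\eta}\Big(\frac1{1-2\eta}+\eta\Big)\frac{\tau_p}{\phi_s(0)}\,\psi_{K,p}(D(\xi)).$$
Since $\tau_p/\phi_s(0)=s^{p/2}c_p$, a sufficiently small $\eta$ gives (3.3). ∎

**Theorem 3.1:** *For $p\ge3$ and $\epsilon>0$ there is $K=K(p,\epsilon)$ with the following property. For every minimax estimate $X+g(X)$, there is an estimate in $\mathcal S$ whose saving $D$ is positive and satisfies*
$$\Delta_g(\xi)\le(1+\epsilon)\,c_p\,D(\xi)\Big(\log\frac K{D(\xi)}\Big)^{p/2}\qquad\text{for all }\xi .\tag{3.7}$$

**Proof:** Apply Lemma 3.3 with $s=1$, and then Lemma 2.2. ∎

The function $f$ that produces this estimate is not asserted to be the marginal density of a prior.

## 4. Estimates Whose Saving Is Concentrated Near a Lattice

We add an oscillating term to $g_0$ that gathers its saving near a lattice. At distance $R$ from the origin, an oscillation of size $R^{-2}$ and frequency $T$ in the saving requires one of size roughly $R^{-2}e^{T^2/2}$ in the estimate. The square of the latter is negligible compared with $R^{-2}$ until $T^2$ is nearly $2\log R$.

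Two cases are treated together. In the *lattice case*, $d=p$ and $z(x)=x$. In the *spherical case*, $d=1$ and $z(x)=|x|$. In both, $\Lambda$ is a lattice of full rank in $\mathbb R^d$ whose fundamental cell has volume $v$. Put
$$\Lambda^*=\{\omega:\omega\cdot\ell\in2\pi\mathbb Z\text{ for all }\ell\in\Lambda\},\qquad\Theta_s=\sum_{\omega\in\Lambda^*}e^{-s|\omega|^2/2}.$$

**Theorem 4.1:** *In either case there is a smooth bounded $g\in\mathcal M$ such that*
$$\Delta_g(\xi)\sim(p-2)^2\,v\,\tau_d\,\frac{(2\log|\xi|)^{d/2}}{|\xi|^2}\qquad\text{as }|\xi|\to\infty\text{ with }z(\xi)\in\Lambda .\tag{4.1}$$
*In the spherical case the estimate is spherically symmetric.*

**Proof:** Let $j_0$ be a large integer. The constants below may depend on $p$ and $\Lambda$, but not on $j_0$. For $j\ge j_0$ put
$$R_j=2^j,\qquad T_j^2=2\log(R_j/j^{p+2}).$$
Let $\Omega_j=\{\omega\in\Lambda^*:|\omega|\le T_j/2\}$. Its cardinality is $n_j\sim v\tau_dT_j^d$. Define the Fejér kernel
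$$F_j(y)=\frac1{n_j}\Big|\sum_{\omega\in\Omega_j}e^{i\omega\cdot y}\Big|^2=1+\sum_{\omega\in\Lambda^*\setminus\{0\}}\alpha_{j\omega}\cos(\omega\cdot y).$$
It is nonnegative and equals $n_j$ on $\Lambda$. The coefficients $\alpha_{j\omega}=\#(\Omega_j\cap(\Omega_j+\omega))/n_j$ are nonnegative, vanish for $|\omega|>T_j$, and sum to $n_j-1$. Let
$$G_j(y)=\sum_{\omega\ne0}\alpha_{j\omega}\,e^{|\omega|^2/2}\,\frac{\omega}{|\omega|^2}\sin(\omega\cdot y),\qquad S_j=\nabla\cdot G_j .\tag{4.2}$$
For a standard normal vector $Y$ in $\mathbb R^d$,
$$E\,S_j(y+Y)=F_j(y)-1 .\tag{4.3}$$
Since $T_j\le C\sqrt j$, we also have
$$|G_j|+|S_j|+|\nabla S_j|\le Cn_jT_je^{T_j^2/2}\le CR_j/j^2 .\tag{4.4}$$

Take a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\chi(r/2^j)=1$ for $r>0$. Put
$$b_j(x)=(1-1/j)\,\chi(|x|/R_j)\,W(x).$$
This function is supported in $A_j=\{R_j/2\le|x|\le2R_j\}$, and it satisfies $0\le b_j\le CR_j^{-2}$ and $|\nabla b_j|\le CR_j^{-3}$. Let $\tilde G_j(x)$ be $G_j(x)$ in the lattice case and $G_j(|x|)\,x/|x|$ in the spherical case. Our estimate is given by
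$$g=g_0-\frac12\sum_{j\ge j_0}b_j\tilde G_j .\tag{4.5}$$

We first compute the unbiased estimate of its saving. Each point belongs to at most three of the $A_j$. On $A_j$, (4.4) gives
$$|g_0|\le\frac C{R_j},\qquad|b_j\tilde G_j|\le\frac C{j^2R_j},\qquad\big|\nabla\cdot(b_j\tilde G_j)-b_jS_j(z)\big|\le\frac C{(jR_j)^2}.$$
With $\zeta=\sum_{j\ge j_0}(jR_j)^{-2}1_{A_j}$, it follows that
$$-|g|^2-2\nabla\cdot g=W+\sum_jb_jS_j(z)+O(\zeta).\tag{4.6}$$

Next we take the expectation at $X=\xi+Z$. We have
$$|b_j(X)-b_j(\xi)|\le CR_j^{-3}|Z|\,\big(1_{A_j}(\xi)+1_{A_j}(X)\big).$$
Replacing each $b_j(X)$ by $b_j(\xi)$ therefore changes the sum in (4.6) by at most $C|Z|(\zeta(\xi)+\zeta(X))$. In the spherical case we then replace $|X|$ by $|\xi|+Z\cdot\xi/|\xi|$ in the terms with $b_j(\xi)\ne0$. These two quantities differ by at most $|Z|^2/(2|\xi|)$, so the further change is at most $C|Z|^2\zeta(\xi)$. After these replacements, (4.3) applies.

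To bound the errors, let $\lambda(x)=j_0+\log(1+|x|)$. Then $\zeta\le CW\lambda^{-2}$. Moreover, the value of $W\lambda^{-2}$ at $\xi+Z$ is at most $C(1+|Z|)^4$ times its value at $\xi$. Thus, uniformly on $\mathbb R^p$,
$$\Delta_g=\Big(W*\phi-\sum_jb_j\Big)+\sum_jb_jF_j(z)+O(W\lambda^{-2}).\tag{4.7}$$

We claim that the term in parentheses is at least $cW/\lambda$ when $j_0$ is large. For $|\xi|<R_{j_0}/2$ it equals $W*\phi\ge cW$. For the remaining $\xi$, every $j$ with $\xi\in A_j$ satisfies $j\le2\lambda(\xi)$, so that
$$\sum_jb_j\le\Big(1-\frac1{2\lambda}\Big)W .\tag{4.8}$$
In this region $W*\phi=W\,(1+O(1/|\xi|))$, and $\lambda/|\xi|\to0$ uniformly as $j_0\to\infty$. This proves the claim.

Since $\lambda\ge j_0$, the first term of (4.7) exceeds the absolute value of the error when $j_0$ is large. The second term is nonnegative, so $g$ is minimax.

Finally, if $z(\xi)\in\Lambda$, then (4.7) gives $\Delta_g=\sum_jb_jn_j+O(W)$. As $|\xi|\to\infty$ we have $\sum_jb_j\sim(p-2)^2/|\xi|^2$, and $T_j^2\sim2\log|\xi|$ for the indices that occur. This proves (4.1). ∎

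The same construction without the factors $e^{|\omega|^2/2}$ produces certified estimates.

**Lemma 4.1:** *In the lattice case, for each $\beta<\Theta_1$, some $g\in\mathcal C$ satisfies $\Delta_g(\xi)\ge\beta(p-2)^2/|\xi|^2$ at all sufficiently distant $\xi\in\Lambda$.*

**Proof:** Use one fixed $T$ in place of all the $T_j$, with Fejér kernel $F$ and coefficients $\alpha_\omega$, and omit $e^{|\omega|^2/2}$ from (4.2). Then $S_j=F-1$, and the final bound in (4.4) holds with a constant depending on $T$. By (4.6) and (4.8), the latter being valid everywhere, $-|g|^2-2\nabla\cdot g\ge0$ when $j_0$ is large. Hence $g\in\mathcal C$.

Formula (4.7) now holds with $F*\phi$ in place of $F_j$. Along $\Lambda$ it gives
$$\Delta_g/W\to1+\sum_{\omega\ne0}\alpha_\omega e^{-|\omega|^2/2}.$$
Each $\alpha_\omega$ lies in $[0,1]$ and tends to $1$ as $T\to\infty$, so this limit tends to $\Theta_1$. ∎

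## 5. The Exact Constants

We construct priors on a lattice under which every Hardy measure yields a small average saving. They show that the constants in Sections 3 and 4 cannot be improved. In this section $d=p$.

Poisson summation gives
$$\sum_{\ell\in\Lambda}\phi_s(x-\ell)=\frac1v\sum_{\omega\in\Lambda^*}e^{-s|\omega|^2/2}\cos(\omega\cdot x)\le\frac{\Theta_s}v=\sum_{\ell\in\Lambda}\phi_s(\ell).\tag{5.1}$$

**Lemma 5.1:** *Let $0<\epsilon<1$. There are constants $B,\alpha>0$ and, for large $R$, probability measures $\Pi_R$ on $\Lambda\cap\{\alpha R\le|\xi|\le R/\alpha\}$ such that*
$$\int\frac{(p-2)^2}{|\xi|^2}\,d\Pi_R\ge(1-\epsilon)\frac B{R^2},\tag{5.2}$$
*and, for each fixed $s>0$, uniformly over Hardy measures $\mu$,*
$$\int\mu*\phi_s\,d\Pi_R\le(\Theta_s+o(1))\frac B{R^2}\qquad(R\to\infty).\tag{5.3}$$

**Proof:** Let $u(x)=(\gamma+|x|)^{-(p-2)/2}e^{-|x|}$ with $\gamma>0$. Then
$$2|\nabla u|\le\Big(\frac{p-2}{|x|}+2\Big)u .$$
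As $\gamma\downarrow0$, the integral $\int u^2|x|^{-2}$ diverges, while $\int u^2(1+|x|^{-1})$ stays bounded. We may therefore fix $\gamma$, and then an annulus $A=\{\alpha\le|x|\le1/\alpha\}$, so that
$$(p-2)^2\int_Au^2|x|^{-2}>4(1-\epsilon)\int|\nabla u|^2 .$$
Put $B=4\int|\nabla u|^2\big/\int_Au^2$. Let $\Pi_R$ give mass $u^2(\ell/R)/Z_R$ to each $\ell\in\Lambda\cap RA$, where $Z_R$ is the normalizing constant. Convergence of Riemann sums gives $Z_R\sim v^{-1}R^p\int_Au^2$, and also (5.2).

The function $\log u^2$ has a finite Lipschitz constant $L$. By (5.1), uniformly in $x$,
$$Z_R\,\Pi_R*\phi_s(x)\le u^2(x/R)\sum_{\ell\in\Lambda}e^{L|x-\ell|/R}\phi_s(x-\ell)\le u^2(x/R)\,\frac{\Theta_s+o(1)}v .\tag{5.4}$$
Integrate with respect to $\mu$. By (2.3), $\int u^2(x/R)\,d\mu\le4R^{p-2}\int|\nabla u|^2$, and (5.3) follows. ∎

**Theorem 5.1:** *Let $p\ge3$ and let $\Lambda$ be a lattice of full rank in $\mathbb R^p$. With lower limits taken as $|\xi|\to\infty$ in $\Lambda$,*
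$$\sup_{g\in\mathcal C}\ \liminf\ |\xi|^2\Delta_g(\xi)=(p-2)^2\,\Theta_1,\tag{5.5}$$
$$\max_{g\in\mathcal M}\ \liminf\ \frac{|\xi|^2\Delta_g(\xi)}{(2\log|\xi|)^{p/2}}=(p-2)^2\,v\,\tau_p .\tag{5.6}$$

**Proof:** The lower bounds are Lemma 4.1 and Theorem 4.1.

Suppose that $g\in\mathcal C$ and that $\Delta_g\ge\beta(p-2)^2/|\xi|^2$ at all distant lattice points, where $\beta>0$. Integrating against $\Pi_R$ and using Lemmas 2.1 and 5.1 gives $(1-\epsilon)\beta\le\Theta_1$. This proves (5.5).

Suppose next that $g\in\mathcal M$ and that $\Delta_g\ge\beta(p-2)^2(2\log|\xi|)^{p/2}/|\xi|^2$ at all distant lattice points. Integrate (3.3) against $\Pi_R$. Jensen's inequality and Lemma 5.1 give
$$(1-\epsilon-o(1))\,\beta\,\frac B{R^2}(2\log R)^{p/2}\le(1+\epsilon)\,s^{p/2}c_p\,\psi_{K,p}\Big((\Theta_s+o(1))\frac B{R^2}\Big).$$
Letting $R\to\infty$ and then $\epsilon\to0$, we obtain $\beta\le c_ps^{p/2}\Theta_s$. By (5.1), $s^{p/2}\Theta_s\to v(2\pi)^{-p/2}$ as $s\downarrow0$. Thus $\beta\le v\tau_p$. ∎

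For $\Lambda=\mathbb Z^p$ we have $\Theta_1=\big(\sum_{k\in\mathbb Z}e^{-2\pi^2k^2}\big)^p<(1+6\cdot10^{-9})^p$, which is the bound quoted in the Introduction.

**Theorem 5.2:** *For each fixed $p\ge3$, relation (1.1) holds. It also holds with $\Gamma_{\mathcal S}$ in place of $\Gamma_{\mathcal C}$.*

**Proof:** Since $\Gamma_{\mathcal S}\le\Gamma_{\mathcal C}$, it suffices to prove the upper bound for $\mathcal S$ and the lower bound for $\mathcal C$.

If $\Gamma_{\mathcal S}(\Pi)\le t\le p$, then Theorem 3.1 and Jensen's inequality give $\Gamma_{\mathcal M}(\Pi)\le(1+\epsilon)c_p\psi_{K,p}(t)$. This is the upper bound, because $\log(K/t)\sim\log(1/t)$.

For the lower bound, take $\Lambda=m\mathbb Z^p$. By (5.1), $\Theta_1/v\to\phi(0)$ as $m\to\infty$. We may therefore fix $m$ with $v\tau_p\ge(1-\epsilon)c_p\Theta_1$. The estimate of Theorem 4.1 then satisfies
$$\int\Delta_g\,d\Pi_R\ge\big((1-\epsilon)^2-o(1)\big)\,c_p\,\frac{\Theta_1B}{R^2}\,(2\log R)^{p/2},\tag{5.7}$$
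whereas Lemma 2.1 and (5.3) give
$$\Gamma_{\mathcal C}(\Pi_R)\le(1+o(1))\,\frac{\Theta_1B}{R^2}.\tag{5.8}$$
For small $t$, define $R$ by $t=(1+\epsilon)\Theta_1B/R^2$. Then $\Gamma_{\mathcal C}(\Pi_R)\le t$ and $2\log R\sim\log(1/t)$. By (5.7), the ratio of the two sides of (1.1) has lower limit at least $(1-\epsilon)^2/(1+\epsilon)$. Let $\epsilon\to0$. ∎

**Corollary 5.1:** *Let $0<\kappa<c_p$. There is an admissible, formal Bayes, minimax estimate whose saving $\Delta$ has the following property. For every certified saving $D$ and every $K$, the inequality $\Delta\le\kappa\,\psi_{K,p}(D)$ fails at some $\xi$. In particular, no certified saving is everywhere at least a fixed positive multiple of $\Delta$.*

**Proof:** Choose $\epsilon$ with $(1-\epsilon)^2c_p>\kappa$, and let $g$ be as in (5.7). The estimates whose risk is nowhere larger than that of $X+g(X)$ form a nonempty convex subset of $L^2(\phi_2)$. It is closed by Fatou's lemma. Under the $N(0,I)$ prior, the Bayes risk of an estimate is $p/2$ plus its squared distance from $x/2$ in this space. The Bayes risk therefore has a unique minimizer on the set, and this minimizer is admissible. It is formal Bayes, as every admissible estimate in this problem is (Brown 1971, Theorem 3.1.1).

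Its saving $\Delta\ge\Delta_g$ satisfies (5.7). If $\Delta\le\kappa\psi_{K,p}(D)$ everywhere, then Jensen's inequality and (5.8) would give $(1-\epsilon)^2c_p\le\kappa$, a contradiction. The last assertion follows because $\Delta\le CD$ implies $\Delta\le\kappa\psi_{K,p}(D)$ for large $K$. ∎

## 6. The Case of Spherical Symmetry

An estimate is spherically symmetric if $g(Ox)=Og(x)$ for all orthogonal $O$. Far from the origin, its saving can be concentrated only in the radial direction. As a result the exponent and the constant are those of dimension one.

Let $\sigma_r$ be surface measure on $\{|x|=r\}$, and let $\phi^{(1)}$ be the standard normal density on the line.

**Lemma 6.1:** *As $r\to\infty$, uniformly in $x$, with $t=|x|-r$,*
$$\sigma_r*\phi(x)=\phi^{(1)}(t)+o(1)\,e^{-t^2/8}.\tag{6.1}$$

**Proof:** The measure $\sigma_r$ gives mass at most $C$ to every unit ball, and $|x-y|\ge|t|$ for $y$ in its support. Hence
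$$\sigma_r*\phi(x)\le e^{-t^2/4}\int e^{-|x-y|^2/4}\,d\sigma_r(y)\le Ce^{-t^2/4}.$$
It is therefore enough to prove uniform convergence for bounded $t$. By the same mass bound, the points with $|x-y|>M$ contribute an amount that is uniformly small for large $M$. Within distance $M$ of $x$, the sphere converges smoothly to a hyperplane at distance $|t|$ from $x$. The integral of $\phi(x-y)$ over that hyperplane is $\phi^{(1)}(t)$. ∎

**Theorem 6.1:** *Let $p\ge3$ be fixed.*

*(a) For $\epsilon>0$ there is $K=K(p,\epsilon)$ such that, for every spherically symmetric $g\in\mathcal M$, some spherically symmetric estimate in $\mathcal S$ has positive saving $D$ with*
$$\Delta_g(\xi)\le\frac{1+\epsilon}{\sqrt{2\pi}}\,D(\xi)\sqrt{\log\frac K{D(\xi)}}\qquad\text{for all }\xi .\tag{6.2}$$

*(b) With the supremum restricted to spherically symmetric priors,*
$$\sup\{\Gamma_{\mathcal M}(\Pi):\Gamma_{\mathcal C}(\Pi)\le t\}\sim t\sqrt{\frac{\log(1/t)}{2\pi}}\qquad(t\downarrow0).$$
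*The same holds with $\Gamma_{\mathcal S}$ in place of $\Gamma_{\mathcal C}$.*

*(c) Corollary 5.1 holds with a spherically symmetric estimate when $c_p$ and $\psi_{K,p}$ are replaced by $c_1$ and $\psi_{K,1}$.*

**Proof:** (a) The function $V$ in (3.4) is now radial. By Lemma 2.2, $D=V*\phi$ is the saving of a spherically symmetric member of $\mathcal S$, and (3.5) holds with $s=1$.

Write $\xi=|\xi|e$ with $|\xi|\ge2$. Since $\Delta$ is radial, for every kernel $k\ge0$,
$$\Delta*k(\xi)=\int_0^\infty\Delta(re)\,(\sigma_r*k)(\xi)\,dr .$$
Let $r=|\xi|+t$ with $|t|\le|\xi|/2$. The part of the sphere of radius $r$ within distance $1$ of $re$ has area bounded below. Hence $\sigma_r*\rho(\xi)\ge2a'(1+|t|)^{-N}$ for some $a'=a'(p)>0$. Choose a window on the line with
$$w(t)\le\phi^{(1)}(t)+aa'(1+|t|)^{-N},\qquad w(0)\ge(1-\eta)\phi^{(1)}(0).$$
By Lemma 6.1 there is $r_0=r_0(p,\eta)$ such that, for $|\xi|\ge r_0$ and $|t|\le|\xi|/2$,
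$$(1-2\eta)\,\sigma_r*\phi(\xi)+a\,\sigma_r*\rho(\xi)\ge(1-2\eta)\,w(t).$$
Together with (3.5), this gives
$$\int_{|t|\le|\xi|/2}\Delta(\xi+te)\,w(t)\,dt\le\frac{D(\xi)}{1-2\eta}.$$
The integral over the remaining $t$ is at most $C|\xi|^{-3}$, since $\Delta\le p$ and $w$ is a Schwartz function. Because $D\ge aW$, this is at most $\eta D(\xi)$ after $r_0$ is enlarged.

Apply Lemma 3.2 with $d=1$, $Jt=te$ and $T^2=\log(K/D(\xi))$, and use (3.6). For large $K$ and $|\xi|\ge r_0$ we obtain
$$\Delta(\xi)\le\frac{1+\eta}{1-\eta}\Big(\frac1{1-2\eta}+2\eta\Big)c_1\,\psi_{K,1}(D(\xi)),$$
which is (6.2) when $\eta$ is small. For $|\xi|<r_0$ we have $\Delta\le p$, and $D\ge aW$ is bounded below independently of $g$. A further increase of $K$ gives (6.2) there as well.

(b) Replacing $g(x)$ by the average of $O^{-1}g(Ox)$ over the orthogonal group preserves minimaxity, by convexity of the loss. It also does not decrease the average saving under a spherically symmetric prior. The upper bound therefore follows from (a) and Jensen's inequality.

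For the lower bound, let $\Lambda=v\mathbb Z$, take $u,A,B,L$ from the proof of Lemma 5.1, and put
$$\Pi_R(d\xi)=Z_R^{-1}\,u^2(\xi/R)\,1_A(\xi/R)\sum_{r\in\Lambda,\ r>0}\sigma_r(d\xi).$$
Riemann sums in the radius again give $Z_R\sim v^{-1}R^p\int_Au^2$ and (5.2). All the radii that occur are at least $\alpha R$, and $u$ is radial. Lemma 6.1 therefore yields, uniformly in $x$,
$$Z_R\,\Pi_R*\phi(x)\le u^2(x/R)\sum_{t\in|x|-\Lambda}e^{L|t|/R}\big(\phi^{(1)}(t)+o(1)e^{-t^2/8}\big)\le u^2(x/R)\,\frac{\Theta_1+o(1)}v .$$
The last step uses the one-dimensional form of (5.1). This replaces (5.4), so (5.3) holds with $s=1$, and hence so does (5.8).

As $v\to\infty$ we have $v\tau_1/\Theta_1\to c_1$. For a large fixed $v$, the spherical case of Theorem 4.1 thus gives (5.7) with $c_1$ in place of $c_p$ and exponent $1/2$. Choosing $R$ by $t=(1+\epsilon)\Theta_1B/R^2$ completes the proof as in Theorem 5.2.

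(c) Repeat the proof of Corollary 5.1 with these versions of (5.7) and (5.8). The convex set and the Bayes risk used there are now invariant under the orthogonal group. The unique minimizer therefore equals its own average over the group, and so is spherically symmetric. ∎
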